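# The Effective Sample Size of Bandits with Non-i.i.d. Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many independent observations $T$ dependent ones are worth to a bandit algorithm. The class of reward functions is arbitrary, and the noise is mixing sub-Gaussian with coefficients $\phi_d$. Waiting for the dependence to fade costs $d$ rounds per observation. We show that a random delay lowers this cost to $(d\sum_{k<d}\phi_k^2)^{1/2}$. For every sequence $\phi$, this is optimal up to logarithmic factors, among all algorithms and in the worst case over classes. When $\phi_d\asymp d^{-r}$, regret $\sqrt T$ becomes $T^{1/(1+r)}$ for $r\le 1/2$ and $T^{(2r+1)/(4r+1)}$ for $r\ge 1/2$. In particular, no polynomial mixing rate preserves the i.i.d. rate for all classes. For $r\ge1/2$ we also find the optimal dependence on the size of the class.

## 1 Introduction

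Most guarantees for stochastic bandits, whether linear, kernelised, Lipschitz or convex, require the noise to be centred given the past. Abélès, Clerico, Flynn and Neu (2025) weakened this to *mixing sub-Gaussianity*: given the history up to $d$ rounds earlier, the noise has mean at most $\phi_d$ in absolute value. Their linear bandit algorithm ignores its most recent observations, and has regret $\widetilde O(T^{(r+3)/(2r+2)})$ when $\phi_d\asymp d^{-r}$. Their work raises two questions that reach beyond linear rewards. What does dependence cost in an arbitrary bandit problem? And is delay a convenience of the analysis, or is it forced by the noise?

There are two natural guesses for the number of dependent observations needed to replace an independent one. The first is the delay $d$ after which the bias is negligible, as in the blocking technique (Yu, 1994). The second is $V_d=\sum_{k<d}\phi_k^2$, which governs the variance of a sample mean. The second guess is correct for a fixed number of arms. There, under a related mixing condition, Zadorozhnyi et al. (2019) recover the i.i.d. rate for $r>1/2$ and prove a lower bound of order $T^{1-r}$ for $r<1/2$.

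We prove that the general answer is the geometric mean $\sqrt{dV_d}$ of the two guesses. Up to logarithms, $T$ dependent rounds are worth

$$N=\max_{1\le d\le T}\ \min\Big\{\frac1{\phi_d^{2}},\ \frac{T}{\sqrt{dV_d}}\Big\}\tag{1}$$

independent ones. Any algorithm for independent noise can be converted at this rate (Theorem 1), and on some classes no algorithm does better (Theorem 3). For classes of small metric entropy, the second guess becomes correct again (Theorem 2). The table gives the exponent of $T$ for classes whose i.i.d. regret is $\widetilde O(\sqrt T)$.

| | $r\le1/2$ | $r\ge1/2$ |
|---|---|---|
| Linear rewards (Abélès et al., 2025) | $1$ | $\min\{1,\frac{r+3}{2r+2}\}$ |
| Any class (tight in the worst case) | $\frac1{1+r}$ | $\frac{2r+1}{4r+1}$ |
| Any class of polylogarithmic entropy | $1-r$ | $\frac12$ |

Our upper bounds use randomised multilevel Monte Carlo (McLeish, 2011; Rhee and Glynn, 2015). Dorfman and Levy (2022) applied this method to gradient descent with Markovian data, and Prokhorov et al. (2026) to zeroth-order optimisation. Their estimators take large values with small probability, which those particular optimisers tolerate. We tune the levels so that the output is essentially bounded, and can be rounded to a binary reward for an arbitrary algorithm.

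The lower bound rests on a converse to the use of delays: *mixing noise can itself impose a delay*. The environment answers the learner with the rewards of arms chosen by a simulated copy of it. A chain of such copies makes the noise exactly centred. The hard class is a sequential version of the approximate index problem of Gavinsky et al. (2019) and Ben-David and Blais (2020). We mask it with the dyadic noise used for private counting (Dwork et al., 2010; Chan et al., 2011).

Other work on dependence treats specific models, such as finitely many restless arms (Grünewälder and Khaleghi, 2019) or Markovian contexts (Buyukkalayci et al., 2026). Semiparametric linear bandits (Krishnamurthy et al., 2018) allow an arbitrary shift of the rewards, but the shift may not depend on the arm played. We know of no earlier tight result for general reward classes under mixing noise.

**Notation.** We write $\ell=\log T$ and assume that $T$ exceeds an absolute constant. The letters $c,C$ denote positive absolute constants that may change between lines, while numbered constants stay fixed. Tildes hide powers of $\ell$. We write $[u]_a$ for the projection of $u$ onto $[-a,a]$, and $\|w\|_A^2=w^\top Aw$.

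## 2 Preliminaries on structured bandits

The learner knows a set of arms $\mathcal X$ and a class $\mathcal M$ of measurable functions $\mathcal X\to[-1,1]$. In round $t$ it plays $X_t$ and observes $Y_t=f(X_t)+\varepsilon_t$, where $f\in\mathcal M$ is unknown. With $\mathrm{gap}(x)=\sup f-f(x)$, its regret is $\mathbb E\sum_{t\le T}\mathrm{gap}(X_t)$.

A filtration $(\mathcal F_t)_{t\ge0}$ records the history. The learner may toss coins before round 1 and at the end of each round. These are independent of everything generated so far, and then become part of the history. Thus $X_t$ is $\mathcal F_{t-1}$-measurable and $Y_t$ is $\mathcal F_t$-measurable. As in the usual martingale model (Abbasi-Yadkori et al., 2011), the law of $\varepsilon_t$ may depend on $\mathcal F_{t-1}$.

Our benchmark is the *reference noise*, under which playing $x$ returns a fresh independent variable in $\{-2,2\}$ with mean $f(x)$. Let $R_0(\mathcal M,n)$ be the minimax regret over $n$ rounds under this noise. Any standard guarantee for bounded or sub-Gaussian noise gives an upper bound on $R_0$.

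## 3 Structured bandits with non-i.i.d. observation noise

Fix a known sequence $1=\phi_0\ge\phi_1\ge\dots\ge0$.

**Assumption 1 (Mixing sub-Gaussianity).** For all $0\le s<t$ and $u\in\mathbb R$,

$$\big|\mathbb E[\varepsilon_t\mid\mathcal F_s]\big|\le\phi_{t-s},\qquad \mathbb E\big[e^{u(\varepsilon_t-\mathbb E[\varepsilon_t\mid\mathcal F_s])}\mid\mathcal F_s\big]\le e^{u^2/2}.$$

This is the condition of Abélès et al. (2025), with the enlarged filtration that they suggest for randomised learners. They also take the noise to be centred with identical marginals. Our upper bounds need neither property. The noise in our lower bound is centred, but its marginals may differ.

Let $R_\phi(\mathcal M,T)$ be the infimum over learners of the largest regret over $f\in\mathcal M$ and over noise satisfying Assumption 1. Recall $V_d=\sum_{k=0}^{d-1}\phi_k^2$ and the number $N\in[1,T]$ from (1). Monotonicity of $\phi$ gives $d\phi_d^2\le V_d\le d$ and $V_{kd}\le kV_d$.

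Our learners interact with the environment through the following routine.

> **Algorithm 1: Random-Delay Query**
>
> Input: an arm $x$ and stage lengths $m_0,\dots,m_J$.
>
> For $j=0,1,\dots,J$:
> 1. Play $x$ for $2m_j$ rounds. Let $\bar Y_j$ be the mean of the last $m_j$ rewards.
> 2. If $j=J$, or if a fresh fair coin shows tails, stop and return $Z=2^j\bar Y_j-\sum_{i<j}2^i\bar Y_i$.

Each stage before the last enters $Z$ with a fair sign that is drawn after the stage ends, so its bias cancels. Only the bias of stage $J$ remains, although that stage is rarely reached. This lets us imitate independent noise, as the next result states. We prove it in Section 4.

**Proposition 1.** *Let $n=\lfloor c_1N/\ell^4\rfloor\ge1$, where $c_1$ is a small absolute constant. There are stage lengths with the following property. Take any algorithm $\mathcal A$ making $n$ adaptive queries. Answer each query by calling Algorithm 1 and drawing $W\in\{-2,2\}$ with mean $[Z]_2$. Then each call lasts at most $T/n$ rounds in conditional expectation. Moreover, for every $f$ and every $[0,1]$-valued function $F$ of the transcript of $\mathcal A$,*

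$$\mathbb E F\le e\,\mathbb E_0F+1/T,$$

*where $\mathbb E_0$ refers to running $\mathcal A$ under the reference noise.*

Since $F$ is arbitrary, this transfers guarantees for tests, confidence sets and best-arm identification as well as for regret.

## 4 Constructing nearly independent rewards

### 4.1 Queries with a random delay

We first control a single stage. The proof, in Appendix A.1, uses a dyadic martingale decomposition in the manner of Peligrad et al. (2007).

**Lemma 1.** *Let $s$ be a bounded stopping time and $\bar\varepsilon=\frac1m\sum_{k=m+1}^{2m}\varepsilon_{s+k}$. For all $q\ge2$,*

$$\big|\mathbb E[\bar\varepsilon\mid\mathcal F_s]\big|\le\phi_m,\qquad \mathbb E\big[|\bar\varepsilon|^q\mid\mathcal F_s\big]^{1/q}\le C\sqrt{q\log(2m)V_m/m}.$$

**Lemma 2.** *Conditionally on the history at its start, a call to Algorithm 1 has expected duration $2\sum_j2^{-j}m_j$ and satisfies*

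$$|\mathbb EZ-f(x)|\le\phi_{m_J},\qquad \|Z-f(x)\|_{L^q}\le C\sum_{j=0}^J2^{j(1-1/q)}\sqrt{q\log(2m_j)V_{m_j}/m_j}.$$

*Proof.* Let $B_j$ be the event that stage $j$ is reached. It has probability $2^{-j}$ and is determined before that stage starts. This gives the duration.

Let $\sigma_j=1$ if the call stops after stage $j$, and $\sigma_j=-1$ otherwise. The coefficients defining $Z$ sum to one, so

$$Z-f(x)=\sum_{j=0}^J2^j\sigma_j\big(\bar Y_j-f(x)\big)\mathbf 1_{B_j}.$$

For $j<J$, the sign $\sigma_j$ is fair given $B_j$ and $\bar Y_j$. Hence

$$\mathbb EZ-f(x)=\mathbb E[\bar Y_J-f(x)\mid B_J].\tag{2}$$

Both bounds now follow from Lemma 1, the second by Minkowski's inequality. ∎

### 4.2 Proof of Proposition 1

Let $d$ attain the maximum in (1), so that $\phi_d^2\le1/N$ and $V_d\le\sqrt{dV_d}\le T/N$. Set $m_0=\lceil C_1V_d\ell^4\rceil$ and $m_j=4^jm_0$, and let $J$ be the least index with $m_J\ge d$. We choose $C_1$ large first, and then $c_1$ small.

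Since $\ell^4\le c_1N$, we have $m_0\le NV_d\le T$. If $J\ge1$, then $m_J\le4d$. If $J=0$, then $V_{m_0}\le V_d+m_0\phi_d^2\le2V_d$. In both cases $V_{m_j}\le4V_d$ and $m_j\le4T$ for all $j$, and $J+1\le C\ell$. The expected duration of a call is at most

$$4\cdot2^Jm_0\le4\max\{m_0,2\sqrt{dm_0}\}\le CC_1\ell^4\sqrt{dV_d}\le T/n.$$

Lemma 2 with $q=\ell$ gives $\|Z-f(x)\|_{L^\ell}\le C\ell^2\sqrt{V_d/m_0}\le1/e$. Also,

$$|Z-[Z]_2|\le(|Z-f(x)|-1)_+\le|Z-f(x)|^\ell,$$

so clipping changes the mean by at most $1/T$. The conditional mean of each answer is therefore within $\beta=2N^{-1/2}$ of $f(x)$.

Draw the random seed of $\mathcal A$ at time zero. Let $L$ be the likelihood ratio of its transcript with respect to the reference law. Each factor of $L$ lies in $[1-\beta,1+\beta]$. So the increments of $\log L$ are at most $2\beta$ in absolute value. Their conditional means are at most $\beta^2$, because the KL divergence is at most the $\chi^2$ divergence. As $n\beta^2\le4c_1/\ell^4$, Azuma's inequality gives $\mathbb P(L>e)\le1/T$. Finally, $\mathbb E[F\mathbf 1_{L\le e}]\le e\,\mathbb E_0F$. ∎

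## 5 Regret bounds

### 5.1 Upper bounds

Both learners in this subsection make a bounded number of calls to Algorithm 1. If the calls end before round $T$, the learner picks one call uniformly at random and plays its arm in the remaining rounds. For the analysis, we let the game continue after round $T$ with zero noise, which preserves Assumption 1. If each call has conditional expected duration $M$, and the calls use arms $x_1,\dots,x_\nu$, then the regret is at most

$$M\,\mathbb E\sum_{i\le\nu}\mathrm{gap}(x_i)+T\,\mathbb E\Big[\frac1\nu\sum_{i\le\nu}\mathrm{gap}(x_i)\Big].\tag{3}$$

**Theorem 1.** *For every class $\mathcal M$ and every $\phi$, if $n=\lfloor c_1N/\ell^4\rfloor\ge1$, then*

$$R_\phi(\mathcal M,T)\le\frac{6T}{n}R_0(\mathcal M,n)+4.$$

*Proof.* Let $\mathcal A$ have regret at most $R$ over $n$ rounds of reference noise. Proposition 1 with $F=\frac1{2n}\sum_i\mathrm{gap}(x_i)$ gives $\mathbb E\sum_i\mathrm{gap}(x_i)\le eR+2n/T$. Apply (3) with $M\le T/n$, and take the infimum over $\mathcal A$. ∎

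For small classes the factor $\sqrt d$ can be avoided. We run many copies of $\mathcal A$ on rewards generated from an online estimate of $f$, and retire the copies that fall behind. The proof is in Appendix A.2.

**Theorem 2.** *Suppose that $\mathcal M$ has a $1/T$-cover of size $e^H$ in the supremum norm. If $n=\big\lfloor cT/((H+\ell)V_T\ell^4)\big\rfloor\ge1$, then*

$$R_\phi(\mathcal M,T)\le\frac{CT}{n}\big(R_0(\mathcal M,n)+\sqrt n\big).$$

### 5.2 Dependent noise can impose a delay

Fix a learner, integers $1\le m\le d\le T$, and a decomposition $f=g+h$ with $\|h\|_\infty\le\phi_{d-1}/6$. Cut time into *blocks* of $d$ rounds, and each block into *segments* of $m$ rounds. The last block, and the last segment of a block, may be shorter. Let $K=\lceil2\log_2T\rceil$.

In each block, consider copies $0,\dots,K$ of the learner. They all start from its current state, use independent coins, and are run through the block one after another. Copy $k$ plays $X_t^k$ and receives

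$$Y^k_t=g(X^k_t)+2h(X^{k-1}_t)\mathbf 1_{k\ge1}+h(X^k_t)\mathbf 1_{k=K}+[\zeta^k_t]_{\phi_{m-1}/4}+\eta^k_t.\tag{4}$$

The $\eta_t^k$ are fresh $\mathcal N(0,1/4)$ variables, and $\zeta^0=0$. For $k\ge1$, the restriction of $\zeta^k$ to a segment is a centred Gaussian vector, drawn afresh in the first round of that segment. Its covariance may depend on the arms played by copy $k-1$.

In the first round of the block, the environment draws $\kappa\in\{0,\dots,K\}$ with probabilities $p_k\propto2^{-k}$. It simulates copies $0,\dots,\kappa-1$ on its own, and treats the real learner as copy $\kappa$. Unless $\kappa=K$, the learner therefore observes $h$ only at arms that were fixed before it saw any reward of the block.

**Lemma 3.** *The resulting noise $\varepsilon_t=Y_t-f(X_t)$ is centred and satisfies Assumption 1.*

*Proof.* Let $t$ lie in the block that begins after round $s_0$, and put $h_k=\mathbb E[h(X_t^k)\mid\mathcal F_{s_0}]$. The last two terms of (4) are symmetric. Since $2p_k=p_{k-1}$,

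$$\mathbb E[\varepsilon_t\mid\mathcal F_{s_0}]=\sum_{k=1}^K2p_kh_{k-1}+p_Kh_K-\sum_{k=0}^Kp_kh_k=0.$$

This settles the mean condition for $s\le s_0$.

If $s_0<s<t$, then $t-s\le d-1$, and the terms involving $h$ contribute at most $3\|h\|_\infty\le\phi_{t-s}/2$. The clipped term has conditional mean zero unless round $s$ lies in the segment of $t$. In that case $t-s\le m-1$, so the term is at most $\phi_{t-s}/4$.

Finally, $\varepsilon_t$ is a variable in $[-3/4,3/4]$ plus an independent $\mathcal N(0,1/4)$ variable. By Hoeffding's lemma, its variance proxy given any $\mathcal F_s$ with $s<t$ is at most $9/16+1/4<1$. ∎

### 5.3 A matching lower bound

The next theorem gives a problem that $\widetilde O(n)$ independent observations solve and $T$ dependent observations do not.

**Theorem 3.** *For every $\phi$, every $n\in[N,T]$ and every $\Delta\in[n^{-1/2},1]$, there is a finite class $\mathcal M$ with $\log|\mathcal M|\le C(T/n+\ell)$ such that*

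$$R_0(\mathcal M,t)\le2\Delta\min\{t,\,Cn\ell^4\}\quad\text{for all }t\le T,\qquad\text{and}\qquad R_\phi(\mathcal M,T)\ge\frac{\Delta T}4.$$

With $n=N$, this shows that Theorem 1 fails if $N$ is increased by a sufficiently large polylogarithmic factor.

**Time scales.** Let $d$ be the least integer with $T/\sqrt{dV_d}\le n$. Then $d\le T$. Otherwise (1) would give $\phi_T^2\ge1/n$, hence $V_T\ge T/n$ and $T/\sqrt{TV_T}\le\sqrt n\le n$, a contradiction. The minimality of $d$ and (1) give $\phi_{d-1}\ge n^{-1/2}$, which also holds when $d=1$.

Let $m$ maximise $m\phi_{m-1}^2$ over $\{1,\dots,d\}$. Summing $\phi_{k-1}^2\le m\phi_{m-1}^2/k$ over $k\le d$ gives

$$V_d\le(1+\ell)\,m\phi_{m-1}^2.\tag{5}$$

**The rewards.** Set $D=\lceil C_0n\ell^3\rceil$ with $C_0$ large, and $\gamma=D^{-1/2}$. The arms are the vertices of the binary tree of depth $D$, written as strings over $\{-1,1\}$. Each internal vertex $x$ has a label $\theta_x\in\mathbb R$, and we put $\bar\theta_x=[\theta_x]_{3\sqrt\ell}$. Under the *prior*, the labels are independent standard Gaussians.

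For a leaf $z$, let $a_z(x)=z_{|x|+1}$ if $x$ is a proper prefix of $z$, and $a_z(x)=0$ otherwise. Thus $\|a_z\|^2=D$. Call $z$ *good* if $\langle a_z,\theta\rangle\ge4\sqrt{D\ell}$. Define $f_\theta=g+h$, where:

- $g=\Delta$ on good leaves, and $g=0$ elsewhere;
- $h(x)=\gamma\bar\theta_x$ on internal vertices, and $h=0$ on leaves.

We have $\|h\|_\infty\le3\sqrt{\ell/D}\le\min\{\phi_{d-1},\Delta\}/6$.

With independent noise, a learner can walk down the tree and gain a small advantage at each vertex (Appendix A.3).

**Lemma 4.** *There is a procedure using $Cn\ell^4$ rounds of reference noise, and a set $\Theta$ of prior probability at least $1-1/T$, such that for every $\theta\in\Theta$ the procedure outputs a good leaf with probability at least $1-1/T$.*

**The noise.** We use (4), with $\zeta$ chosen to mask the signed sums of labels along all paths at once. This relies on a factorisation proved in Appendix A.4.

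**Lemma 5.** *For any arms $x_1,\dots,x_k$ with $k\le T$, the vector $(a_z(x_t))_{t\le k}$ takes at most $3k+1$ values as $z$ ranges over the leaves. Moreover, $a_z(x_t)=\langle u_t,w_z\rangle$ for some vectors with $\|u_t\|^2,\|w_z\|^2\le C\ell$.*

On each segment, apply Lemma 5 to the arms of copy $k-1$. Set $\zeta_t^k=\beta\langle u_t,G\rangle$, where $G$ is a fresh standard Gaussian vector and $\beta=c_0\phi_{m-1}/\ell$. For $c_0$ small, each $\zeta_t^k$ is clipped in (4) with probability at most $2T^{-9/2}$.

**A simplified experiment.** Delete $g$ from (4), and do not clip $\zeta$. In every block, run all the copies $0,\dots,K-1$, and continue from copy $\min\{\kappa,K-1\}$. At most $KT$ arms are played in total. Let $E$ be the event that some copy plays a good leaf, or an internal vertex with $|\theta_x|>3\sqrt\ell$. Write $P_\theta(E)$ for its probability in this experiment.

Build both experiments from the same random variables. The real learner has the same trajectory in both, unless $E$ occurs, some $\kappa$ equals $K$, or some $\zeta_t^k$ exceeds its clipping level. Hence

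$$\mathbb P(\text{the real learner plays a good leaf})\le P_\theta(E)+2/T.\tag{6}$$

Index the pairs (block, copy $k\ge1$) in order by $j$. There are at most $2KT/d$ of them. The reward vector of pair $j$ is

$$Y^{(j)}=2\gamma A_j\bar\theta+\xi_j.$$

The rows of $A_j$ select the labels of the arms played by the preceding copy, and are zero for leaves. Given $\theta$ and the past, $\xi_j\sim\mathcal N(0,\Sigma_j)$. Both $A_j$ and $\Sigma_j$ are functions of the arms played earlier.

The matrix $\Sigma_j$ is block diagonal, with one block $\frac14I+\beta^2UU^\top$ per segment, where $U$ has rows $u_t$. Note that $U^\top(\frac14I+\beta^2UU^\top)^{-1}U\preceq\beta^{-2}I$. Lemma 5 and (5) then give, for every leaf $z$,

$$\|A_ja_z\|^2_{\Sigma_j^{-1}}\le\frac{2d}m\cdot\frac{C\ell}{\beta^2}\le\frac{Cd\ell^4}{V_d}.\tag{7}$$

**Lemma 6.** *For every learner, the prior average of $P_\theta(E)$ is at most $1/4$.*

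*Proof.* Replacing $\bar\theta$ by $\theta$ in the rewards changes nothing until $E$ occurs, so it preserves $P_\theta(E)$. We make this replacement. When a vertex is first played by any copy, no reward has yet involved its label, so that label is still standard Gaussian. A vertex with $|\theta_x|>3\sqrt\ell$ is thus played with probability at most $2KT^{-7/2}$.

Let $\mathcal D$ consist of the arms, rewards and coins of all copies, together with the indices $\kappa$. The posterior density of $\theta$ given $\mathcal D$ is proportional to

$$\exp\Big(-\tfrac12\|\theta\|^2-\tfrac12\sum_j\|Y^{(j)}-2\gamma A_j\theta\|^2_{\Sigma_j^{-1}}\Big).$$

It is Gaussian with covariance at most $I$. The gradient of the exponent vanishes at the mean $\mu$, so

$$\mu=2\gamma\sum_jA_j^\top\Sigma_j^{-1}\big(Y^{(j)}-2\gamma A_j\mu\big)=2\gamma\sum_j\mathbb E\big[A_j^\top\Sigma_j^{-1}\xi_j\mid\mathcal D\big].$$

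Given the past, the family $\langle A_ja_z,\Sigma_j^{-1}\xi_j\rangle$, indexed by $z$, consists of at most $3d+1$ centred Gaussians. Their variances are bounded by (7). Jensen's inequality and the Gaussian maximal inequality give

$$\begin{aligned}\mathbb E\max_z|\langle a_z,\mu\rangle|&\le2\gamma\sum_j\mathbb E\max_z\big|\langle A_ja_z,\Sigma_j^{-1}\xi_j\rangle\big|\\&\le C\gamma\,\frac{KT}d\sqrt{\frac{d\ell^5}{V_d}}\le C\gamma\ell^{7/2}n\le\frac{C}{C_0}\sqrt{D\ell}.\end{aligned}$$

For $C_0$ large, $\max_z|\langle a_z,\mu\rangle|\le\sqrt{D\ell}$ with probability at least $7/8$. On that event, each leaf is good with posterior probability at most $T^{-9/2}$, since $\langle a_z,\theta\rangle$ has posterior variance at most $D$. The played leaves are determined by $\mathcal D$, so a union bound over them applies. Altogether, $E$ has probability at most $1/8+3KT^{-7/2}\le1/4$. ∎

A random sample from the prior inherits this hardness, against all learners at once (Appendix A.5).

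**Lemma 7.** *There is a set $\Theta'\subseteq\Theta$ with $\log|\Theta'|\le C(T/n+\ell)$ such that every learner has $P_\theta(E)\le1/3$ for some $\theta\in\Theta'$.*

*Proof of Theorem 3.* Take $\mathcal M=\{f_\theta:\theta\in\Theta'\}$. Each member has a good leaf, and all its other arms have gaps in $[\Delta/2,2\Delta]$. Running the procedure of Lemma 4 and then repeating its output proves the bound on $R_0$.

Now fix any learner, and take $\theta$ from Lemma 7. The noise (4) is admissible by Lemma 3. By (6), with probability at least $1/2$ the learner never plays a good leaf. Its regret is therefore at least $\Delta T/4$. ∎

### 5.4 Geometric and algebraic mixing

For $A\ge1$, call a class *$A$-regular* if $R_0(\mathcal M,t)\le A\sqrt t$ for all $t\le T$. Theorem 1 gives $R_\phi(\mathcal M,T)\le CA\ell^2T/\sqrt N$ for every such class. (If its $n$ is zero, this follows from $R_\phi\le2T$.) Theorem 3 with $\Delta=n^{-1/2}$ gives a $C\ell^2$-regular class with $R_\phi(\mathcal M,T)\ge T/(4\sqrt n)$. Below, *tight* means that some $C\ell^2$-regular class attains the bound up to logarithmic factors.

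**Corollary 1.** *Let $\phi_d=e^{-d/\tau}$ with $1\le\tau\le T$. Every $A$-regular class has $R_\phi(\mathcal M,T)=\widetilde O(A\sqrt{\tau T})$, and this is tight.*

**Corollary 2.** *Let $\phi_d=(1+d)^{-r}$ for a fixed $r>0$. Every $A$-regular class has*

$$R_\phi(\mathcal M,T)=\widetilde O\big(AT^{\alpha(r)}\big),\qquad\alpha(r)=\max\Big\{\frac1{1+r},\ \frac{2r+1}{4r+1}\Big\},$$

*and this is tight. If $r\ge1/2$ and $H\ge C\ell$, then among classes with $\log|\mathcal M|\le H$ the tight bound is*

$$\widetilde O\Big(A\min\big\{\sqrt{HT},\ T^{\frac{2r+1}{4r+1}}\big\}\Big).$$

*Proof of both corollaries.* Under geometric mixing, $\phi_d^{-2}\le e^2$ for $d\le\tau$, and $V_d\ge c\tau$ for $d\ge\tau$. Together with the choice $d=\min\{T,\lceil\tau\ell\rceil\}$, this gives $N=\widetilde\Theta(T/\tau)$.

Under algebraic mixing, $\sqrt{dV_d}=\widetilde\Theta(d^{\max\{1/2,1-r\}})$. Balancing the terms in (1) gives $N=\widetilde\Theta(T^{2r/(1+r)})$ for $r\le1/2$ and $N=\widetilde\Theta(T^{4r/(4r+1)})$ for $r\ge1/2$.

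For the last claim, Theorem 2 gives $\widetilde O(A\sqrt{HV_TT})$, and $V_T\le1+\ell$. The matching class comes from Theorem 3 with $n=\max\{N,CT/H\}$. ∎

## 6 Conclusion

In the worst case over reward classes, one independent observation costs $\sqrt{dV_d}$ dependent ones, up to logarithms. A fixed delay is therefore optimal under geometric mixing and polynomially wasteful under algebraic mixing.

Our decision set is fixed, because Algorithm 1 repeats arms. The results therefore do not cover the changing decision sets allowed by Abélès et al. (2025). Like their algorithm, ours needs an upper bound on $\phi$ and the horizon.

The hard class depends on $T$, and the hard noise reacts to the learner's history, as Assumption 1 permits. Against a deterministic learner, that noise is a process whose law is fixed in advance. We do not know the effective sample size for randomised learners when all arms' rewards are generated beforehand. The optimal dependence on the entropy for $r<1/2$ also remains open.

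## A Technical appendices

### A.1 Proof of Lemma 1

By splitting on the value of $s$ and conditioning on $\mathcal F_s$, we may take $s=0$. The bound on the mean is immediate. Since $\phi_m^2\le V_m/m$, it remains to control the centred sum.

Write $\mathsf E_i=\mathbb E[\,\cdot\mid\mathcal F_i]$. For $m<k\le2m$ and $j\ge0$, let $k_j=\max\{0,2^j(\lceil k/2^j\rceil-2)\}$. Then $k-2=k_0\ge k_1\ge\cdots$. Also $k_j=0$ once $2^j\ge m$, and $k-k_j>2^j$ whenever $k_j>0$. We decompose

$$\varepsilon_k-\mathsf E_0\varepsilon_k=(\varepsilon_k-\mathsf E_{k-2}\varepsilon_k)+\sum_{j:\,2^j<m}\big(\mathsf E_{k_j}\varepsilon_k-\mathsf E_{k_{j+1}}\varepsilon_k\big).$$

Split by the parity of $k$, the first terms form two sub-Gaussian martingale difference sequences. Their total has $L^q$ norm at most $C\sqrt{qm}$.

For fixed $j$, group the remaining terms by $b=\lceil k/2^{j+1}\rceil$. There are at most $3m/2^j$ groups. The sum of group $b$ is bounded by $2^{j+2}\phi_{2^j}$, is $\mathcal F_{b2^{j+1}}$-measurable, and is centred given $\mathcal F_{\max\{0,(b-2)2^{j+1}\}}$. Splitting by the parity of $b$ and applying Azuma's inequality bounds the $L^q$ norm of their total by $C\sqrt{qm2^j}\,\phi_{2^j}$.

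Finally, $\sum_{2^j<m}2^j\phi_{2^j}^2\le2V_m$. By Cauchy–Schwarz, the sum of all these norms is at most $C\sqrt{qm\log(2m)V_m}$. Divide by $m$. ∎

### A.2 Proof of Theorem 2

The argument combines online regression, as in Foster and Rakhlin (2020), with an elimination rule in the spirit of Pacchiano et al. (2020).

**Queries.** Use $m_j=2^j\lceil V_T\ell^3\rceil$, and let $J$ be the least index with $m_J\ge T$. Since $n\ge1$, we have $m_J\le2T$. By Lemma 2, a call has expected duration $M\le CV_T\ell^4$, and $\mathbb E(Z-y)^2\le\sigma^2$ for all $y\in[-1,1]$, with $\sigma$ an absolute constant. Stage $J$ averages only rounds after $T$, where the noise was set to zero. So (2) gives $\mathbb EZ=f(x)$. All these expectations are conditional on the start of the call. We will make at most $T$ calls.

**Forecasts.** Let $\mathcal G$ be the cover, with values in $[-1,1]$. Catoni's (2012) function $\psi(u)=\operatorname{sign}(u)\log(1+|u|+u^2/2)$ satisfies $e^{\pm\psi(u)}\le1\pm u+u^2/2$. Set $\eta=\min\{1/8,1/(3\sigma^2)\}$, and give each $g\in\mathcal G$ initial weight $e^{-H}$.

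Before a call at $x$, let the forecast $\hat y$ be the weighted mean of the values $g(x)$. Put $\delta_g=g(x)-\hat y$ and $\delta=f(x)-\hat y$. After the call, multiply the weight of $g$ by

$$\exp\big(\psi_g-\sigma^2\eta^2\delta_g^2\big),\qquad\text{where }\psi_g=\psi\big(\eta\delta_g(Z-\hat y)\big).$$

Because $|\eta\delta_g\delta|\le1/2$, the conditional mean of this factor is at most

$$\big(1+\eta\delta_g\delta+\sigma^2\eta^2\delta_g^2/2\big)e^{-\sigma^2\eta^2\delta_g^2}\le1+\eta\delta_g\delta.$$

The weighted mean of $\delta_g$ is zero, so the total weight is a supermartingale. It ends below $T$ with probability at least $1-1/T$.

Fix $g\in\mathcal G$ within $1/T$ of $f$. We have $\mathbb Ee^{-\psi_g}\le\exp(-\eta\delta_g\delta+\sigma^2\eta^2\delta_g^2/2)$. So, summing over calls, $\sum\psi_g\ge\sum(\eta\delta_g\delta-\sigma^2\eta^2\delta_g^2/2)-\ell$ with probability at least $1-1/T$. On both events,

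$$\sum\big(\eta\delta_g\delta-\tfrac32\sigma^2\eta^2\delta_g^2\big)\le H+2\ell.$$

Now use $2\delta_g\delta\ge\delta_g^2+\delta^2-T^{-2}$. With $k=\lceil C_2(H+\ell)\rceil$ and $C_2$ large, we obtain

$$\mathbb P\Big(\sum\delta^2\le k/4\Big)\ge1-2/T.\tag{8}$$

**The learner.** Let $\mathcal A$ have regret at most $R$ over $n$ rounds of reference noise, and put $\rho=C_3(R+1)$. Run $k$ copies of $\mathcal A$, with independent seeds, for $n$ sweeps. In a sweep, each active copy requests one arm. We call Algorithm 1 on that arm to update the weights. The copy is answered with a variable in $\{-2,2\}$ whose mean is the *forecast* $\hat y$. For $c$ small, $knM\le T$.

Let $S_a$ be the running sum of the forecasts for copy $a$. After each sweep, retire $a$ if more than $k/2$ active copies $a'$ have $S_{a'}>S_a+\rho+2\sqrt n$.

Let $e_a$ and $r_a$ be the running sums of $\delta^2$ and of the gaps over the requests of copy $a$. After $i$ requests, Cauchy–Schwarz gives

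$$|S_a-(i\sup f-r_a)|\le\sqrt{ne_a}.\tag{9}$$

Call a copy *sound* if its final values satisfy $e_a\le1$ and $r_a\le\rho$. Say that it *fails* if at some step $e_a\le1$ and $r_a>\rho$.

**Most copies are sound.** Define a measure $\mathbb Q$ by changing the mean of an answer from $\hat y$ to $f(x)$ whenever $e_a\le1$, counting the current request. Each change has $\chi^2$ divergence at most $\delta^2$, and these bounds sum to at most $k$. Hence $\mathbb E_{\mathbb Q}(d\mathbb P/d\mathbb Q)^2\le e^k$.

Under $\mathbb Q$, cut each copy's run when it is retired or when $e_a$ first exceeds one. Complete the run with fresh reference rewards, in the same order of sweeps. Every answer in the completed runs has the reference law given all earlier answers and the seeds. These are therefore independent runs of $\mathcal A$ under the reference noise.

By Markov's inequality, each completed run has total gap above $\rho$ with probability at most $1/C_3$. By Cauchy–Schwarz, for $C_3$ large,

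$$\mathbb P(\text{at least }k/4\text{ copies fail})\le\big(e^k2^kC_3^{-k/4}\big)^{1/2}\le1/T.$$

Together with (8), more than $k/2$ copies are sound with probability at least $1-3/T$.

**Regret.** Work on that event. By (9), the sums $S_a$ of two active sound copies differ by at most $\rho+2\sqrt n$. Any set of more than $k/2$ copies contains a sound one. So no sound copy is retired, and there are at least $kn/2$ calls.

A copy $a$ that survives a sweep has $S_{a'}\le S_a+\rho+2\sqrt n$ for some sound $a'$. By (9), allowing for its last request, its final values satisfy $r_a\le2\rho+3\sqrt n+\sqrt{ne_a}+2$. Summing and using (8) gives $\sum_ar_a\le Ck(R+\sqrt n)$.

Now apply (3) with $Mk\le T/n$. The exceptional event contributes only a constant, so the regret is at most $C(T/n)(R+\sqrt n)$. ∎

### A.3 Proof of Lemma 4

Let $q$ be the least odd integer above $C_4\ell$. Starting at the root, play the current vertex $q$ times and move to the child given by the majority sign. This takes $qD\le Cn\ell^4$ rounds.

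Let $\mathrm{maj}(u)$ be the mean of the majority of $q$ independent signs with mean $u$. This function is odd, and

$$\mathrm{maj}'(u)=q\binom{q-1}{(q-1)/2}2^{1-q}(1-u^2)^{(q-1)/2}\ge c\sqrt q\qquad\text{when }qu^2\le1.$$

The condition holds for $u=\gamma\bar\theta_x/2$. If $z$ is the leaf reached, the terms $z_i\theta_{z_{<i}}$ are i.i.d. under the prior. Their mean is at least $c\gamma\sqrt q\,\mathbb E[\theta_x\bar\theta_x]\ge c\gamma\sqrt q$. They are sub-Gaussian, because their absolute values are those of standard Gaussians.

Their sum $\langle a_z,\theta\rangle$ thus has mean at least $c\sqrt{qD}$. For $C_4$ large, it falls below $4\sqrt{D\ell}$ with probability at most $e^{-cq}\le T^{-2}$. Markov's inequality gives the set $\Theta$. ∎

### A.4 Proof of Lemma 5

Order the leaves lexicographically. If $x_t$ is internal, the function $z\mapsto a_z(x_t)$ equals $-1$ on an interval, $+1$ on the adjacent interval, and zero elsewhere. If $x_t$ is a leaf, the function vanishes. The at most $3k$ endpoints divide the leaves into at most $3k+1$ cells, which proves the first claim.

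Pad the list of cells to length $2^p$, where $p=\lceil\log_2(3k+1)\rceil$. Index coordinates by the dyadic intervals of this list. Let $w_z$ be the indicator of the $p+1$ dyadic intervals that contain the cell of $z$. Every interval of cells is a disjoint union of at most $2p$ dyadic intervals. Let $u_t$ be the signed indicator of the dyadic intervals making up the two intervals of $x_t$. Then $a_z(x_t)=\langle u_t,w_z\rangle$ and $\|u_t\|^2\le4p$. ∎

### A.5 Proof of Lemma 7

Consider the simplified experiment with clipped labels. Let $\omega$ collect the coins, the indices $\kappa$ and the rewards of the copies numbered $0$. Its law does not depend on $\theta$. Let $y=(\Sigma_j^{-1/2}Y^{(j)})_j$, and let $\pi$ be the list of all arms played. The learner determines a map $\pi=\pi(\omega,y)$. The list lies in a set $\Pi$ with $\log|\Pi|\le KT(D+1)\le T^3$, and $E$ depends only on $(\theta,\pi)$.

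Given $\omega$, the density of $y$ with respect to the standard Gaussian measure $\Gamma$ is $L_\theta(\pi(\omega,y),y)$, where

$$L_\theta(\pi,y)=\exp\big(\langle s,y\rangle-\|s\|^2/2\big),\qquad s=\big(2\gamma\Sigma_j^{-1/2}A_j\bar\theta\big)_j.$$

Since $\Sigma_j\succeq I/4$, we have $\|s\|^2\le144\,\ell KT/D\le T/n$. Under $P_\theta$, the variable $\log L_\theta$ is $\|s\|^2/2$ plus a martingale of variance at most $T/n$. By Chebyshev's inequality, $P_\theta(L_\theta>\Lambda)\le0.01$ for $\Lambda=e^{11T/n}$.

Put $F(\theta,\pi,y)=\mathbf 1_E(\theta,\pi)\min\{L_\theta(\pi,y),\Lambda\}$. For every learner and every $\theta$,

$$0\le P_\theta(E)-\mathbb E_\omega\!\int F(\theta,\pi(\omega,y),y)\,d\Gamma(y)\le0.01.\tag{10}$$

Draw $\theta_1,\dots,\theta_B$ independently from the prior, with $B=\lceil\Lambda^2T^4\rceil$, and let

$$\epsilon=\int\max_{\pi\in\Pi}\Big|\frac1B\sum_iF(\theta_i,\pi,y)-\mathbb E_\theta F(\theta,\pi,y)\Big|\,d\Gamma(y).$$

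This quantity does not involve the learner. Hoeffding's maximal inequality gives $\mathbb E\epsilon\le\Lambda\sqrt{\log(2|\Pi|)/(2B)}\le T^{-1/2}$. By Markov's inequality, some sample has $\epsilon\le3T^{-1/2}$ and at most a fraction $3/T$ of its points outside $\Theta$.

For that sample and any learner, (10) and Lemma 6 give

$$\frac1B\sum_iP_{\theta_i}(E)\le\frac14+0.01+3T^{-1/2}.$$

Hence some $\theta_i\in\Theta$ has $P_{\theta_i}(E)\le1/3$. Take $\Theta'=\Theta\cap\{\theta_1,\dots,\theta_B\}$, and note that $\log B\le22T/n+4\ell+1$. ∎
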